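\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[2][]{\lVert#2\rVert_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Proof that Real Basis Pursuit is Solvable on
Blum-Shub-Smale Machines with One Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction from few noisy measurements is commonly posed as quadratically
constrained basis pursuit or as lasso. Boche, Fono, and Kutyniok studied these
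problems on Blum-Shub-Smale (BSS) machines with exact inputs, and derived their
solvability from a general optimization algorithm of real algebraic geometry.
We give a short, self-contained proof which only minimizes polynomials of degree
at most two in one variable. For arbitrary real data, a BSS machine decides
whether basis pursuit is feasible and, if so, computes vectors $a,b$ and a
number $d\geq0$ such that $a+\sqrt d\,b$ is a minimizer. The square root cannot
be removed: with two or more measurements, no BSS machine outputs the
coordinates of a minimizer on all feasible inputs. Hence, the original theorem
has to be read either with an encoded output or with a square root operation,
and we prove it in both readings. Lasso needs no root. Complex data are covered
when the $\ell_1$ norm is applied to real and imaginary parts separately.
\end{abstract}

\section{Introduction}
A basic task in imaging is to recover a vector $x$ from noisy measurements
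$y\approx Ax$, where the matrix $A$ has fewer rows than columns. Basis pursuit
looks for a vector of least $\ell_1$ norm subject to
$\norm[\ell_2]{Ax-y}\leq\varepsilon$. Whether one algorithm can do this for all
data depends on the computing model. On Turing machines there are
obstructions \cite{BFK23}. In contrast, the main theorem of Boche, Fono, and
Kutyniok \cite[Theorem 5.2]{BFK} asserts that real basis pursuit is solvable on
Blum-Shub-Smale (BSS) machines, which calculate exactly with real numbers.

Their proof passes the problem to an algorithm that minimizes an arbitrary
polynomial over an arbitrary semialgebraic set. We show that one linear equation
at a time, followed by a quadratic equation in one unknown, is enough.

\subsection{Algorithmic Solvability}\label{sec:solv}
We first have to settle what it means to output a minimizer. For
\[
A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad
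y=\begin{pmatrix}3\\1\end{pmatrix},\qquad \varepsilon=3,
\]
the only minimizer is $(3-2\sqrt2,0,0)$. By varying $y$ one can extract every
square root from a minimizer, whereas a BSS machine performs only field
operations and comparisons. Consequently, \emph{if the output is required to be
the list of coordinates, then \cite[Theorem 5.2]{BFK} is false as soon as $A$
has two rows}; see Theorem~\ref{thm:root}.

The reason lies in the output format of the optimization algorithm invoked in
\cite{BFK}. That algorithm describes a point by a \emph{real univariate
representation}, i.e., by rational functions evaluated at a specified real root
of a polynomial \cite[Chapters 12 and 14]{BPR}. The argument in \cite{BFK} thus
establishes that a BSS machine computes such a description of a minimizer. We
prove this statement for all inputs, with a polynomial of degree two. We also
obtain the statement about coordinates in every extension of the BSS model by
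further operations in which it is true at all.

\subsection{Related Work}
The only earlier proof in the BSS setting that we know is the one in \cite{BFK}.
Its authors return to the result in \cite{BFK25}, where they suggest an
additional square root module for a different problem, the square root lasso.
For inexact inputs, barriers persist even on BSS machines \cite{BHV}.

The structure of the minimizers is classical. That they can be found on finitely
many lines underlies Markowitz's critical line algorithm \cite{Markowitz} and
the homotopy methods for lasso \cite{OPT,EHJT}; see \cite{SH} for the connection
and \cite{Tib} for explicit formulas. These methods start from the
Karush-Kuhn-Tucker conditions. Degenerate data require additional work, and a
homotopy that provably terminates for all data is given in \cite{BCKM}. A proof
of solvability can also be assembled from this theory by enumerating supports
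and signs. One then reduces to linearly independent columns, solves the
optimality conditions with the inverse Gram matrix, and matches the multiplier
to $\varepsilon$. Our argument has none of these steps.

The devices we do use have predecessors. Induction on the dimension is a
standard way to show that quadratic programs attain their infimum, a theorem of
Frank and Wolfe \cite{FW}. Plutenko \cite{Plutenko} recently carried out such an
induction over arbitrary ordered fields. Lasso is a quadratic program, so its
solvability by field operations is not new. Finite sets of test points of the
form $a+b\sqrt d$, compared without extracting roots, are familiar from
Weispfenning's virtual substitution \cite{Weispfenning}. Splitting a vector into
positive and negative parts is standard \cite{CDS} and is also done in
\cite{BFK}.

\subsection{Results and Impact}
Our contribution is a short proof, together with the correction described above.
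The idea is to slide a point in a direction along which the objective is
constant, until either a coordinate vanishes or the residual stops decreasing.
Both events occur on hyperplanes that can be written down without knowing the
point. Repeating this reduces the search to finitely many lines
(Lemma~\ref{lem:lines}).

For real data, we obtain a minimizer of feasible basis pursuit in the form
$a+\sqrt d\,b$ (Theorem~\ref{thm:bp}) and the coordinates of a lasso minimizer
(Theorem~\ref{thm:la}). No assumption on rank, uniqueness, or strict feasibility
is made. The two complex problems of \cite{BFK} with a modified $\ell_1$ norm
follow at once (Theorem~\ref{thm:complex}). We do not treat the separate result
\cite[Theorem 5.13]{BFK} on a polynomial surrogate for the complex $\ell_1$
norm.

\subsection{Outline}
Section~\ref{sec:rnc} fixes the computing model and Section~\ref{sec:setting}
the reconstruction problems. The solvability results are proved in
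Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}.
Appendix~\ref{sec:app} shows that the square root is necessary; the solvability
proofs do not depend on it.

\section{Real Number Computing}\label{sec:rnc}

\subsection{Blum-Shub-Smale machines}
A \emph{BSS machine} over $\R$ \cite{BSS} is a finite program with finitely many
real constants. It stores real numbers, performs the operations $+,-,\cdot,/$
exactly, and branches on comparisons. A function is \emph{BSS-computable} if
some machine halts on each input in its domain and outputs its value. Complex
numbers are stored as pairs of real numbers.

\subsection{Quadratic Representations}
\begin{Definition}
A \emph{quadratic representation} of $x\in\R^k$ is a triple
$(a,b,d)\in\R^k\times\R^k\times\R_{\geq0}$ with $x=a+\sqrt d\,b$.
\end{Definition}
This is a real univariate representation for the largest root of $T^2-d$. The
value of a given polynomial at $x$ is again of the form $a'+b'\sqrt d$, and
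$a',b'$ are found by expanding. Such values can be compared exactly, even for
different radicands.

\begin{Lemma}\label{lem:sign}
The sign of $a+b\sqrt d+c\sqrt e$ is a BSS-computable function of
$a,b,c\in\R$ and $d,e\geq0$.
\end{Lemma}
\begin{proof}
As $t\mapsto t|t|$ is odd and strictly increasing, $\alpha+\beta$ always has the
sign of $\alpha|\alpha|+\beta|\beta|$. Hence, the sign $\sigma$ of
$\alpha=a+b\sqrt d$ is that of $a|a|+b|b|d$. Likewise, $\alpha+c\sqrt e$ has the
sign of $\sigma\alpha^2+c|c|e$, which is of the form $a'+b'\sqrt d$ just
treated.
\end{proof}

\section{Problem Setting}\label{sec:setting}
Given $A\in\R^{m\times N}$, $y\in\R^m$, and $\varepsilon,\lambda\geq0$, we
consider \emph{basis pursuit}
\begin{equation}\label{eq:bp}
\argmin_{x\in\R^N}\ \norm[\ell_1]{x}\quad\text{such that}\quad
\norm[\ell_2]{Ax-y}\leq\varepsilon \tag{bp}
\end{equation}
and \emph{lasso}
\begin{equation}\label{eq:la}
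\argmin_{x\in\R^N}\ \lambda\norm[\ell_1]{x}+\norm[\ell_2]{Ax-y}^2. \tag{la}
\end{equation}
The \emph{reconstruction maps} $\Xi^\R_{\mathrm{bp},m,N}$ and
$\Xi^\R_{\mathrm{la},m,N}$ send $(A,y,\varepsilon)$ and $(A,y,\lambda)$,
respectively, to the set of minimizers. A \emph{selection} of such a map assigns
one minimizer to each input that has one. In \cite{BFK}, where $m<N$, a problem
is called algorithmically solvable if some selection is computable.

It is convenient to remove the absolute values. Put $n=2N$,
$D=(I_N\ \ {-I_N})$, and $B=AD$, and for $z\in\R^n$ let
\[
\ell(z)=z_1+\dots+z_n,\qquad q(z)=\norm[\ell_2]{Bz-y}^2 .
\]
We write $z\geq0$ if all coordinates are non-negative. In that case
$\norm[\ell_1]{Dz}\leq\ell(z)$. Moreover, every $x$ equals $Dz$ for some
$z\geq0$ with $\norm[\ell_1]{x}=\ell(z)$, formed from the positive and negative
parts of $x$. Therefore, $D$ maps minimizers of
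\begin{align}
&\argmin_{z\geq0}\ \ell(z)\quad\text{such that}\quad q(z)\leq\varepsilon^2,
\label{eq:bpplus}\\
&\argmin_{z\geq0}\ \lambda\ell(z)+q(z) \label{eq:laplus}
\end{align}
to minimizers of \eqref{eq:bp} and \eqref{eq:la}, respectively, and
\eqref{eq:bpplus} is feasible exactly when \eqref{eq:bp} is.

\section{Computability of the Reconstruction Map}\label{sec:main}

\subsection{Real Case}
The following fact is all we need from optimization. By a \emph{proper interval}
we mean a point, a closed segment, or a closed half-line in $\R$.

\begin{Lemma}\label{lem:parabola}
Let $p$ be a polynomial of degree at most two that is non-negative on a proper
interval $I$. Then $p$ attains its minimum over $I$ at an endpoint of $I$, or
else $\deg p=2$ and the minimum is attained at the zero of $p'$.
\end{Lemma}
\begin{proof}
If $p$ is constant, any endpoint will do. Otherwise, the minimum exists, since
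$p$ tends to $+\infty$ at an unbounded end of $I$. An interior minimizer is a
zero of $p'$, which forces $\deg p=2$.
\end{proof}

We apply this on lines $u+\R v$ in $\R^n$, where $v\neq0$. If the set
\[
I(u,v)=\{t\in\R: u+tv\geq0\}
\]
is non-empty, then it is a proper interval, and each of its endpoints satisfies
$u_i+tv_i=0$ for some $i$ with $v_i\neq0$. The polynomial $t\mapsto q(u+tv)$ is
constant if $Bv=0$. Otherwise, it is a parabola opening upwards with derivative
$2\ip{B(u+tv)-y}{Bv}$.

\begin{Lemma}\label{lem:lines}
Given $B$ and $y$, a BSS machine computes a finite list of lines in $\R^n$ with
the following property: for every $z\geq0$, some member of the list contains a
point $z'\geq0$ with $\ell(z')=\ell(z)$ and $q(z')\leq q(z)$.
\end{Lemma}
\begin{proof}
We maintain a list of affine subspaces with this property, starting with $\R^n$
alone. Let $V$ be a member of dimension $k\geq2$. Choose a direction $h\neq0$
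parallel to $V$ with $\ell(h)=0$, and replace $V$ by its intersections with each
of the hyperplanes
\begin{equation}\label{eq:cuts}
\{w: w_i=0\}\ \text{ if } h_i\neq0,\qquad
\{w:\ip{Bw-y}{Bh}=0\}\ \text{ if } Bh\neq0 .
\end{equation}
None of them is parallel to $h$, so each intersection has dimension $k-1$.

The property is preserved. Indeed, for $z\in V$ with $z\geq0$, apply
Lemma~\ref{lem:parabola} to $q(z+th)$ on $I(z,h)$, which contains $0$. This
gives a point $z'=z+th\geq0$ of $V$ on one of the hyperplanes \eqref{eq:cuts},
with $q(z')\leq q(z)$ and $\ell(z')=\ell(z)$. After $n-1$ rounds, in each of
which all members are replaced, only lines remain.

The machine stores $V$ as a point and a basis $v_1,\dots,v_k$ of directions. It
takes $h=v_1$ if $\ell(v_1)=0$, and $h=\ell(v_1)v_2-\ell(v_2)v_1$ otherwise. To
intersect $V$ with a hyperplane, it solves one linear equation for one of the
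$k$ parameters and substitutes the result.
\end{proof}

The main theorem is now a question in one variable.

\begin{Theorem}\label{thm:bp}
There is a BSS machine which, on every input $A\in\R^{m\times N}$, $y\in\R^m$,
and $\varepsilon\geq0$, decides whether \eqref{eq:bp} is feasible and, if so,
outputs a quadratic representation of a minimizer. In particular, a selection of
$\Xi^\R_{\mathrm{bp},m,N}$ is computable by a BSS machine followed by the
evaluation of $a+\sqrt d\,b$, which takes one square root.
\end{Theorem}
\begin{proof}
On each line $u+\R v$ from Lemma~\ref{lem:lines}, call $u+tv$ a \emph{candidate}
if $t\in\R$ solves one of the equations
\begin{equation}\label{eq:cand}
u_i+tv_i=0\ \text{ if } v_i\neq0,\qquad
q(u+tv)=\varepsilon^2\ \text{ if } Bv\neq0 .
\end{equation}
There are finitely many candidates. Those of the first kind are computed
directly, and the quadratic formula gives quadratic representations of the
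others.

We claim that for every feasible point $z$ of \eqref{eq:bpplus} there is a
feasible candidate with objective value at most $\ell(z)$. By
Lemma~\ref{lem:lines}, we may assume that $z$ lies on a listed line $u+\R v$.
Then
\[
J=\{t\in I(u,v): q(u+tv)\leq\varepsilon^2\}
\]
is a proper interval whose endpoints each solve an equation in \eqref{eq:cand}.
By Lemma~\ref{lem:parabola}, the affine function $\ell(u+tv)\geq0$ attains its
minimum over $J$ at an endpoint. This proves the claim.

Using Lemma~\ref{lem:sign}, the machine discards the infeasible candidates. If
none remains, the problem is infeasible. Otherwise, it picks the first remaining
candidate $a+\sqrt d\,b$ with the least value of $\ell$, which minimizes
\eqref{eq:bpplus}, and outputs $(Da,Db,d)$.
\end{proof}

\begin{Remark}\label{rem:one}
One program serves all dimensions, and it needs no constants besides $0$ and
$1$. For $m=1$, the quadratic equation in \eqref{eq:cand} splits into
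$B(u+tv)-y=\pm\varepsilon$. Hence, no root occurs, and a selection of
$\Xi^\R_{\mathrm{bp},1,N}$ is BSS-computable.
\end{Remark}

The same lines solve lasso, which recovers \cite[Theorem 5.5]{BFK} as stated
there.

\begin{Theorem}\label{thm:la}
Problem \eqref{eq:la} has a minimizer for all $A$, $y$, and $\lambda\geq0$, and
$\Xi^\R_{\mathrm{la},m,N}$ has a BSS-computable selection.
\end{Theorem}
\begin{proof}
Define candidates as before, but replace the quadratic equation in
\eqref{eq:cand} by the linear equation
\[
\lambda\ell(v)+2\ip{B(u+tv)-y}{Bv}=0\ \text{ if } Bv\neq0 .
\]
Their coordinates are computed by field operations. Apply Lemma~\ref{lem:lines},
and then Lemma~\ref{lem:parabola} to $\lambda\ell(u+tv)+q(u+tv)$ on $I(u,v)$.
This shows that for every $z\geq0$ some non-negative candidate has an objective
value no larger than that of $z$. The first best non-negative candidate thus
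minimizes \eqref{eq:laplus}, and the machine outputs its image under $D$.
\end{proof}

For basis pursuit, the output format cannot be improved in the same way. The
proof is given in Appendix~\ref{sec:app}.

\begin{Theorem}\label{thm:root}
Let $2\leq m\leq N$, and fix $A=(I_m\ \ 0)$ and $\varepsilon>0$. With one call
to any function that maps each $y\in\R^m$ to a minimizer of \eqref{eq:bp}, a BSS
machine computes the square root of any given non-negative number. No such
function is BSS-computable.
\end{Theorem}

\begin{Remark}
Extend the BSS model by any set of further operations, and let $2\leq m\leq N$.
By Theorems~\ref{thm:bp} and~\ref{thm:root}, a selection of
$\Xi^\R_{\mathrm{bp},m,N}$ is computable in the extended model if and only if
the square root is.
\end{Remark}

\subsection{Complex Case}
For complex $A$, $y$, and $x$, the problems $(\mathrm{bp}^\ast)$ and
$(\mathrm{la}^\ast)$ of \cite[Theorems 5.9 and 5.11]{BFK} arise from
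\eqref{eq:bp} and \eqref{eq:la} by replacing the $\ell_1$ norm with
\[
\norm[\ast]{x}=\sum_{j=1}^N\big(|\Re x_j|+|\Im x_j|\big).
\]

\begin{Theorem}\label{thm:complex}
Given $A\in\C^{m\times N}$, $y\in\C^m$, and $\varepsilon,\lambda\geq0$, a BSS
machine decides whether $(\mathrm{bp}^\ast)$ is feasible and, if so, outputs a
quadratic representation of the real and imaginary parts of a minimizer. It also
outputs the coordinates of a minimizer of $(\mathrm{la}^\ast)$.
\end{Theorem}
\begin{proof}
Replace each entry $\alpha+i\beta$ of $x$ and $y$ by the column
$(\alpha,\beta)^T$, and each such entry of $A$ by the block
$\left(\begin{smallmatrix}\alpha&-\beta\\ \beta&\alpha\end{smallmatrix}\right)$.
This preserves $\norm[\ell_2]{Ax-y}$ and turns $\norm[\ast]{x}$ into the
$\ell_1$ norm on $\R^{2N}$. Now apply Theorems~\ref{thm:bp} and~\ref{thm:la}.
\end{proof}

\begin{Remark}
The complex matrix $(I_m\ \ 0)$ becomes the real matrix $(I_{2m}\ \ 0)$. By
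Theorem~\ref{thm:root}, the root is therefore necessary for $(\mathrm{bp}^\ast)$
whenever $1\leq m\leq N$. So \cite[Theorem 5.9]{BFK} needs the same reading as
the real theorem.
\end{Remark}

\section{Discussion}\label{sec:disc}
The proof consists of three applications of Lemma~\ref{lem:parabola}: one lowers
the dimension, one solves basis pursuit on a line, and one solves lasso on a
line. It uses no quantifier elimination, multipliers, or matrix inverses. Since
the hyperplanes \eqref{eq:cuts} are transversal to $h$ by construction,
degenerate data need no separate treatment. As in \cite{BFK}, efficiency is not
the aim. The list may be exponentially long, with at most $(2N+1)^{2N-1}$ lines.

The correction in Section~\ref{sec:solv} leaves the contrast with digital
hardware intact. From a quadratic representation, bisection for $\sqrt d$ yields
the coordinates of one fixed minimizer to any prescribed accuracy, using only
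field operations and comparisons. For $m<N$ and $\varepsilon\in(0,1)$, such
error-controlled approximation is impossible on Turing machines; see
\cite{BFK23} and, for the real case, \cite[Section 5.1]{BFK}.

\appendix
\section{Proof of Theorem~\ref{thm:root}}\label{sec:app}
We first show how to read off $\sqrt d$ from a minimizer. The case $d=0$ is
trivial, and a BSS machine can scale any $d>0$ by a power of $4$ into $[1,4]$.
So let $d\in[1,4]$, and set
\[
\alpha=\frac{2\sqrt d}{d+1},\qquad \beta=\frac{d-1}{d+1},\qquad
w=\alpha e_1+\beta e_2,\qquad y=\varepsilon(e_1+\beta e_2),
\]
where $e_j$ denotes the $j$-th standard basis vector. Then
$\norm[\ell_2]{w}=1$ and $0\leq\beta\leq\frac35<\frac45\leq\alpha\leq1$. Note
that $y$ is obtained from $d$ and $\varepsilon$ by field operations.

The point $x^\circ=\varepsilon(1-\alpha)e_1\in\R^N$ is feasible, because
$y-Ax^\circ=\varepsilon w$. Hence, every minimizer $x$ satisfies
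\[
\ip{w}{Ax}=\alpha x_1+\beta x_2\leq\alpha\norm[\ell_1]{x}
\leq\alpha\norm[\ell_1]{x^\circ}=\ip{w}{Ax^\circ},
\]
and so $\ip{w}{y-Ax}\geq\varepsilon\geq\norm[\ell_2]{y-Ax}$. The equality case
of the Cauchy-Schwarz inequality forces $y-Ax=\varepsilon w$. Thus,
$x_1=\varepsilon(1-\alpha)$, i.e.,
\[
\sqrt d=\frac{d+1}{2}\Big(1-\frac{x_1}{\varepsilon}\Big).
\]
This proves the first assertion. The example in Section~\ref{sec:solv} is the
case $d=2$, $\varepsilon=3$.

The second assertion now follows from the well-known fact that the square root
is not BSS-computable, whose proof we recall. The constants of a machine
generate a countable field $F\subset\R$, so there is a number $d>0$ that is
transcendental over $F$. On input $d$, every value the machine computes lies in
$F(d)$. If it returned $\sqrt d$, there would be non-zero polynomials
$P,Q\in F[T]$ with $\sqrt d=P(d)/Q(d)$, and hence $P^2=TQ^2$. This is
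impossible, as the left side has even degree and the right side has odd
degree. \qed

\end{document}
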